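# A Short Proof of the Uniqueness Theorem for Reduced Nonserial Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonserial decision diagrams (DDs) arrange their layers in a tree rather than a sequence. For a feasible problem and a fixed dependency tree, there is a unique reduced nonserial DD, and it is the smallest DD that represents the problem. This paper gives a short, self-contained proof of this known theorem, with the usual understanding that all nodes are reachable and isomorphisms preserve layers. Because each constraint lies along one branch of the tree, a DD represents the problem exactly when its paths spell a certain set of words. The reduced DD can be written down directly from this set, and one map establishes both uniqueness and minimality. Reasoning about paths also shortens the proof of the known sufficient conditions for valid node merger.

**Keywords:** nonserial decision diagrams, reduced diagrams, canonical form, path languages, node merger

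## 1 Introduction

Reduced ordered decision diagrams have been known to be unique since the work of Bryant [1], and their nodes can be identified with subfunctions of the function represented [14]. Tree-shaped variants have since appeared in verification [11], constraint compilation [4, 10], and optimization [8]. A recent study [15] develops the nonserial DDs proposed in [8]. Its main theorem states that a problem has a unique reduced nonserial DD for a given variable ordering, and that this DD has minimum size.

The proof in [15] adapts Bryant's argument. It introduces significant variables and a significant frontier, and analyzes the part of the DD above the frontier. It then proceeds by induction on the number of significant variables, gluing together isomorphisms of sub-DDs. Minimality receives a separate argument, and the existence of a DD for the problem is taken as given. The closest earlier result is the canonicity theorem for AND/OR multivalued DDs [10, Theorem 6], in which redundant nodes are also eliminated. It rests on the unique factorization of a nonzero constraint function over disjoint sets of variables, together with an induction over the tree. A related theorem for the tree decision diagrams of [2] is obtained by counting subfunctions and contracting twin nodes.

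All of these arguments reason about assignments to whole subtrees of variables. The present paper looks at one path at a time. This removes the frontier, the factorization, and the inductive construction of isomorphisms, and it yields existence along the way.

The ingredients are classical. Deterministic top-down tree automata are known to be governed by their path languages [3, 16], and their minimization is studied in [5, 13]. The construction of a minimal automaton from quotients of a language goes back to Myhill and Nerode [12]. Choosing an extremal layer to find two interchangeable nodes is also a familiar device, used for instance in [2]. What we add is the observation that the dependency tree makes these ideas directly applicable to nonserial DDs. No result from the cited works is needed in the proofs.

The paper contributes the following:

- A characterization, in terms of paths alone, of the DDs that represent a feasible problem (Section 2).
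- A short proof that the reduced DD of a feasible problem exists, is unique, and has the fewest nodes in every layer, for a fixed dependency tree (Section 3).
- A shorter version of the argument in [15] for the validity of node merger, under the same two conditions (Section 4).

## 2 Basic Definitions

It is helpful to keep in mind the set packing example of [15]. Binary variables $x_1,\dots,x_6$ select pairwise disjoint sets from

$$\{A,C\},\quad \{C,D\},\quad \{A,B\},\quad \{C\},\quad \{A\},\quad \{B,D\}.$$

The dependency tree is

```
        x1
        |
        x2
       /  \
     x3    x4
    /  \
  x5    x6
```

Each constraint forbids a pair of overlapping sets, and the two variables of any such pair lie on a common branch.

In general, a problem $P$ has 0–1 variables $x_1,\dots,x_n$ and a collection of constraints. Its feasible set $F$ is assumed nonempty. The *primal graph* joins variables that share a constraint. The *induced graph* is obtained by processing $x_n,\dots,x_1$ in turn and making the earlier neighbors of each variable pairwise adjacent. Its edges are directed from earlier to later variables. The *dependency tree* retains an arc from $x_i$ to $x_j$ when there is no other directed path from $x_i$ to $x_j$. We need only one property of this tree:

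**(B)** The variables of each constraint lie on a single path from the root.

Indeed, two variables in a constraint are joined by an arc of the induced graph. A longest directed path between them consists of tree arcs, since any other arc could be replaced by a longer path. Thus one of the two variables is an ancestor of the other, and (B) follows. A disconnected primal graph yields a forest, in which case the other roots can be made children of $x_1$ without affecting (B).

We now fix the dependency tree, or any other rooted tree on the variables that satisfies (B). There is a *layer* $i$ for each variable $x_i$, and a *terminal layer* is attached below each leaf. Let $J(i)$ be the set of child layers of layer $i$. A *nonserial DD* places finitely many nodes in each layer, subject to three conditions.

- **(D1)** The root layer has a single node $r$, and each terminal layer has a single node.
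- **(D2)** Each node in a nonterminal layer $i$ has a nonempty set of available values $\delta\in\{0,1\}$. For each available $\delta$ and each $j\in J(i)$, it sends exactly one $\delta$-arc to layer $j$. There are no other arcs.
- **(D3)** Every node is reachable from $r$.

A *solution subtree* for an assignment $x$ consists of one node from each layer, with the node of each nonterminal layer $i$ joined by $x_i$-arcs to the nodes chosen in its child layers. The DD *represents $x$* if it contains such a subtree. It *represents $P$* if the assignments it represents are precisely those in $F$.

The *sub-DD* $D(u)$ is the part of a diagram $D$ that is reachable from node $u$. An *isomorphism* is a bijection of nodes that preserves layers, arcs, and arc values. A DD is *reduced* if distinct nodes of a layer never have isomorphic sub-DDs.[^1]

We next describe paths by words. Give each $\delta$-arc into layer $j$ the *letter* $(\delta,j)$. A downward path then spells a word, and we let $L(u)$ be the set of words spelled by paths that start at $u$, including the empty word $\varepsilon$. By (D2), a path is determined by its first node and its word.

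Assignments have words as well. Let $w_1(x)=\varepsilon$ for the root layer, which we number 1, and let

$$w_j(x)=w_i(x)\,(x_i,j)\qquad\text{for } j\in J(i).$$

Thus $w_j(x)$ records the route to layer $j$ and the values of the variables above it. In the example, $w_4(x)=(x_1,2)(x_2,4)$. For any DD,

$$D \text{ represents } x \quad\Longleftrightarrow\quad w_j(x)\in L(r)\ \text{ for all layers } j. \tag{1}$$

This is because the paths from $r$ in a solution subtree for $x$ spell these words. Conversely, the paths that spell them extend one another arc by arc, and so form a solution subtree. Finally, let

$$W=\{\,w_j(x)\mid x\in F,\ j \text{ a layer}\,\}.$$

This set depends only on $F$ and the tree, and it contains every prefix of each of its words.

**Lemma 1** *A nonserial DD represents $P$ if and only if $L(r)=W$.*

*Proof* By (D2), any path from $r$ can be completed to a solution subtree by choosing available values from the top down. So $L(r)$ consists of the words of the represented assignments, and it equals $W$ if the DD represents $P$.

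Conversely, suppose $L(r)=W$. By (1), every feasible assignment is represented. Now let $x$ be any represented assignment, and consider any constraint. By (B), its variables all lie above some terminal layer $t$. By (1), $w_t(x)=w_t(y)$ for some $y\in F$. Then $x$ agrees with $y$ on the variables of the constraint and therefore satisfies it. Hence $x\in F$. □

[^1]: Condition (D3) and the preservation of layers are tacit in [15], and both are necessary. Without (D3), uniqueness fails, since one can add an unreachable node of a new kind. As for layers, take the constraints $(x_1,x_2,x_3)\in\{000,101\}$ and $(x_1,x_2,x_4)\in\{001,100\}$. Their only DD has two nodes in layer 2, whose sub-DDs differ by an exchange of layers 3 and 4. If this counted as an isomorphism, no reduced DD would exist. Feasibility of $P$ is also necessary, because every DD represents some assignment.

## 3 Reduced Nonserial DDs

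Lemma 1 suggests that two words should lead to the same node when they have the same continuations in $W$. In the example, three words lead to layer 4:

$$(0,2)(0,4),\qquad (0,2)(1,4),\qquad (1,2)(0,4).$$

The first can be continued with either value of $x_4$, and the other two only with $x_4=0$. Layer 4 therefore needs two nodes. Counting in the same way gives $1,2,3,2,2,2$ nodes in layers $1,\dots,6$. With the three terminal nodes, these make up the 15-node reduced DD found in [15].

In general, the *quotient* of a set $S$ of words by a word $w$ is $S/w=\{z\mid wz\in S\}$. Note that $(S/w)/z=S/(wz)$.

**Theorem 1** *Let $P$ be a feasible problem, and fix a variable ordering and its dependency tree (or any tree that satisfies (B)). Up to isomorphism, exactly one reduced nonserial DD $R$ represents $P$. Any other nonserial DD that represents $P$ on this tree has at least as many nodes as $R$ in every layer, and more nodes in total.*

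*Proof* We first construct $R$. Its nodes in layer $i$ are the distinct sets $W/w_i(x)$ for $x\in F$. From each node $S$, and for each letter $a=(\delta,j)\in S$, we draw a $\delta$-arc to the node $S/a$ of layer $j$.

The root layer consists of $W$ and each terminal layer consists of $\{\varepsilon\}$, which gives (D1). Next, let $S=W/w$ be a node of a nonterminal layer $i$. Then $(\delta,j)\in S$ exactly when $j\in J(i)$ and some $y\in F$ has $w_i(y)=w$ and $y_i=\delta$. In this case $S/(\delta,j)=W/w_j(y)$ is indeed a node of layer $j$. At least one value $\delta$ qualifies, and the qualifying values do not depend on $j$, which gives (D2).

Since $W$ is closed under prefixes, a word $z$ is spelled from a node $S$ exactly when $z\in S$, and its path ends at $S/z$. This gives (D3) and shows that $L(S)=S$. In particular $L(W)=W$, so $R$ represents $P$ by Lemma 1. Also $R$ is reduced, because nodes with isomorphic sub-DDs spell the same words.

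We now compare $R$ with an arbitrary DD $D$ that represents $P$. By Lemma 1, the paths from the root of $D$ to layer $i$ spell exactly the words $w_i(x)$ for $x\in F$. If such a path ends at $u$, then $L(u)=W/w_i(x)$. In view of (D3), the map $u\mapsto L(u)$ therefore sends each layer of $D$ *onto* the same layer of $R$. It also preserves arcs: an arc with letter $a$ leaves $u$ exactly when $a\in L(u)$, and the head of that arc is mapped to $L(u)/a$.

If the map is one-to-one on every layer, it is an isomorphism from $D$ to $R$. Otherwise $D$ has more nodes than $R$, and we choose a deepest layer containing nodes $u\ne v$ with $L(u)=L(v)$. The same letters leave $u$ and $v$. For each such letter $a$, the heads of the two arcs lie in a deeper layer and have the same image $L(u)/a$, so they are the same node. Thus $D(u)$ and $D(v)$ differ only in the name of the top node, and $D$ is not reduced. □

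The size bound also applies to diagrams with unreachable nodes or dead ends (nonterminal nodes with no available value). Deleting all nodes and arcs that belong to no solution subtree leaves a DD that satisfies (D1)–(D3) and represents the same assignments.

## 4 Relaxation by Node Merger

Equivalence (1) also simplifies the second theorem of [15], which extends to nonserial DDs the merger conditions of [9]. We use the same inductive hypothesis as [15], but apply it along a single path rather than to a family of rooted subtrees. Dead ends are allowed in this section, since they play no role in (1).

In top-down compilation, each nonterminal node carries a *state*, beginning with a given state at the root. A node of layer $i$ with state $S$ has a set $X_i(S)$ of available values, and value $\delta$ has benefit $f_i(S,\delta)$. In each nonterminal child layer, its $\delta$-arc leads to a node with state $\psi_i(S,\delta)$. Let $D$ be the resulting diagram.

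A diagram $D'$ is compiled *with node merger* in the same way, except for one step. Before the arcs leaving a layer are generated, one may repeatedly replace two of its nodes, with states $S_1$ and $S_2$, by a node that has state $S_1\oplus S_2$ and inherits their incoming arcs.

State $S'$ *relaxes* $S$ in layer $i$, written $S'\succeq S$, if $X_i(S')\supseteq X_i(S)$ and $f_i(S',\delta)\ge f_i(S,\delta)$ for all $\delta\in X_i(S)$. This relation is reflexive and transitive.

**Theorem 2** *Suppose that for all states $S_1,S_2$ of any layer $i$,*

(a) *$S_1\oplus S_2$ relaxes both $S_1$ and $S_2$;*

(b) *if $S_2\succeq S_1$ and $\delta\in X_i(S_1)$, then $\psi_i(S_2,\delta)\succeq\psi_i(S_1,\delta)$ in each nonterminal child layer.*

*Then every assignment represented by $D$ is represented by $D'$, with at least the same total benefit.*

*Proof* Let $D$ represent $x$, and follow the word $w_t(x)$ for any terminal layer $t$ through both diagrams. We claim that at each nonterminal layer $i$, the state $S'$ reached in $D'$ relaxes the state $S$ reached in $D$. This holds at the root. If it holds at layer $i$, then $x_i\in X_i(S)\subseteq X_i(S')$, so the next arc exists in $D'$ and has at least the same benefit. If the head of this arc is nonterminal, it was created with state $\psi_i(S',x_i)$, which relaxes $\psi_i(S,x_i)$ by (b). By (a), subsequent mergers only relax it further, and the claim follows.

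Thus $D'$ represents $x$ by (1). Since every nonterminal layer lies above some terminal layer, the benefit is no smaller in any layer. □

## 5 Conclusions

The branching structure of a nonserial DD adds little difficulty to the uniqueness theorem. Once each constraint is seen to lie on a branch, a DD for a feasible problem is a deterministic device for spelling the words in $W$, and the reduced DD consists of the quotients of $W$. Lemma 1 and Theorem 1 make no use of the fact that the variables are binary, and they hold with the same proofs for any finite domains.

The proof also gives the size of the reduced DD without compiling it: layer $i$ has one node for each distinct quotient $W/w_i(x)$ with $x\in F$. This description could be useful for comparing variable orderings and for deriving lower bounds on the size of nonserial DDs.
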